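\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\POOL}{\texttt{POOL}}
\newcommand{\blam}{\boldsymbol{\lambda}}

\title{A Short Proof of the \POOL{} Guarantee for Private\\ Reinforcement Learning with One-Sided Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Cong, Gan, Qin and Yan on \POOL, a private algorithm for offline reinforcement learning (RL) with continuous states and actions and one-sided feedback. The theorem asserts privacy and bounds the optimality gap by a target accuracy $\alpha$ plus a censoring term. We prove both assertions in a few lines. The reason is that the censoring term, multiplied by $1+\sqrt2$, is at least the difference between the returns of any two trajectories. The performance bound therefore holds for every policy and every sample size, with $\alpha=0$ and with no failure probability. In particular, it does not show that \POOL{} learns. We also prove that the stronger reading, in which the censoring term vanishes under full feedback, is false for every algorithm.
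\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL) with one-sided feedback, a policy must be chosen from recorded trajectories whose outcomes are visible only on one side of a boundary. Lost-sales inventory control is the usual example. When the records describe individuals, the policy should also be differentially private.

\citet{cong2026} propose the algorithm \POOL{} for this problem, with states in $[0,1]^w$, actions in $[0,1]^d$ and horizon $H$. Their main result (their Theorem~2) has two parts. The first is $\rho$-zero-concentrated differential privacy ($\rho$-zCDP). The second is that, with probability at least $1-\delta$, the output $\widetilde\pi$ satisfies
\begin{equation}\label{eq:target}
v^\star-\alpha-\tilde O\bigl(L_1\,\bigl|w+d-\|\blam_h\|_2\bigr|\bigr)\;\le\;v^{\widetilde\pi}\;\le\;v^\star ,
\end{equation}
given $M=\Theta((w+d)/\alpha)$ discretization zones and $n=\tilde O((1+E_\rho)H^3/\alpha)$ trajectories.\footnote{Their abstract and proof have $\alpha^2$ in the denominator of $n$. Our proof covers both versions.} Here $\blam_h$ is the observable boundary at stage $h$, $L_1$ is $H$ times the Lipschitz constant of the rewards, and $E_\rho=4\sqrt{H\log(4HM^2(w+d)w/\delta)/\rho}$. We call $L_1|w+d-\|\blam_h\|_2|$ the \emph{censoring term}.

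\medskip\noindent\textbf{Technical Innovations.}
The original argument for \eqref{eq:target} uses four Lipschitz lemmas, an interpolation bound, and the tabular learning theorem of \citet{qiao2023}. We replace all of these by one observation: vectors in the state--action cube have norm at most $\sqrt{w+d}$. Hence any two returns differ by at most $L_1\sqrt{w+d}$, while the censoring term is at least $L_1(w+d-\sqrt{w+d})$. The ratio of these two numbers is at most $1+\sqrt2$. Table~\ref{tab:comparison} sets the two results side by side.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccccc}
\toprule
Literature & Policy & Samples & Extra error & Probability & Coverage \\
\midrule
\citet{cong2026} & Output of \POOL & $\tilde O((1+E_\rho)H^3/\alpha)$ & $\alpha$ & $1-\delta$ & Used \\
\textbf{This paper} & Any & Any & $0$ & $1$ & Not used \\
\bottomrule
\end{tabular}
\caption{Conditions under which the optimality gap is bounded by a multiple of the censoring term.}
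\label{tab:comparison}
\end{table}

\noindent\textbf{Our Contributions.}
\begin{itemize}
\item \textbf{A Short Proof:} We prove both parts of the theorem, with the constant $1+\sqrt2$ in place of $\tilde O$ (Theorem~\ref{thm:main}). The complete proof is in Appendices~\ref{app:privacy} and~\ref{app:gap}. It uses no lemma of \citet{cong2026} and no result from learning theory.
\item \textbf{Limits of the Guarantee:} \citet{cong2026} also read their theorem as giving accuracy $\alpha$ under full feedback. This does not follow from \eqref{eq:target}, and we disprove it. Under their assumptions no sample size suffices (Theorem~\ref{thm:minimax}), and the claimed rate fails even with Lipschitz transitions (Theorem~\ref{thm:smooth}). Neither result is needed for Theorem~\ref{thm:main}.
\end{itemize}

\noindent\textbf{Related Work.}
\POOL{} extends the tabular algorithm DP-APVI of \citet{qiao2023}, which is a private form of the pessimistic value iteration of \citet{yin2021}. We know of no earlier argument for \eqref{eq:target} other than that of \citet{cong2026}. Our privacy proof contains no new idea. It is the Gaussian-mechanism argument of \citet{bun2016}, used on these counts by \citet{qiao2023} and \citet{cong2026}; we merely apply it to all counts at once.

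Offline lower bounds that grow with the number of states, despite good coverage, are well known \citep{rashidinejad2021,foster2022}. Theorem~\ref{thm:minimax} is of this kind and adapts the classical no-free-lunch argument \citep[Section~5.1]{shalev2014}. Theorem~\ref{thm:smooth} uses the hidden-bump method from continuum-armed bandits \citep{kleinberg2004}.

\medskip\noindent\textbf{Notation.}
We write $k=w+d$ and $[H]=\{1,\dots,H\}$. The symbols $\mathbf 0$ and $\mathbf 1$ stand for constant vectors of the appropriate dimension, and $\tilde O$ hides constants and logarithmic factors.

\section{Preliminaries}

We recall the model of \citet{cong2026} in Section~\ref{sec:model} and the privacy notion in Section~\ref{sec:dp}.

\subsection{Multi-dimensional RL with One-Sided Feedback}\label{sec:model}

The Markov decision process (MDP) has state space $\mathcal S=[0,1]^w$ and action space $\mathcal A=[0,1]^d$, where $w,d\ge1$. Thus $k\ge2$, and a state--action pair is a point $b=(s,a)\in[0,1]^k$. The rewards $r_h:[0,1]^k\to[0,1]$, $h\in[H]$, are known, and the transition kernels $P_h$ are unknown. Under a policy $\pi$ we draw $s_1\sim d_1$, then $a_h\sim\pi_h(\cdot\mid s_h)$ and $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$.

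\paragraph{Value Functions.}
Let $v^\pi=\mathbb E_\pi\sum_{h=1}^H r_h(s_h,a_h)$ and $v^\star=\sup_\pi v^\pi$. The \emph{occupancy measure} $d_h^\pi$ is the law of $(s_h,a_h)$ under $\pi$.

\paragraph{One-Sided Feedback.}
Each stage has a fixed boundary point $\blam_h\in[0,1]^k$. The outcome of the stage is recorded only if $(s_h,a_h)$ lies below $\blam_h$ in every coordinate. \citet{cong2026} leave the range of $\blam_h$ implicit. However, their algorithm evaluates a $Q$-function at $\blam_h$, and their proof treats the cases $[\mathbf 0,\blam_h]$ and $[\blam_h,\mathbf 1]$, so $\blam_h$ is a state--action pair. The remark in Section~\ref{sec:theory} discusses boundaries outside the cube.

\paragraph{Objective.}
A \emph{learner} receives $n$ independent trajectories of a behavior policy $\mu$ and, possibly at random, returns a policy $\widehat\pi$. Its \emph{optimality gap} is $v^\star-v^{\widehat\pi}$.

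\subsection{Differential Privacy}\label{sec:dp}

Two datasets are \emph{neighbors} if one arises from the other by replacing one trajectory. Let $R_\gamma$ be the R\'enyi divergence of order $\gamma$.

\begin{definition}[\citealp{bun2016}]
A mechanism $\mathcal M$ is $\rho$-zCDP if $R_\gamma(\mathcal M(\mathcal D)\,\|\,\mathcal M(\mathcal D'))\le\gamma\rho$ whenever $\gamma>1$ and $\mathcal D,\mathcal D'$ are neighbors.
\end{definition}

\section{The \POOL{} Algorithm}

\subsection{Design Overview}

\POOL{} can be summarized in three steps.
\begin{itemize}
\item \textbf{Step 1: Discretization.} The state--action space is cut into $M$ zones by Euclidean norm. In each zone, $k$ basis points are chosen without looking at the data.
\item \textbf{Step 2: Private Estimation.} Each stage has two tables of visit counts, one for the pairs $(s_h,a_h)$ and one for the triples $(s_h,a_h,s_{h+1})$. Every entry receives independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma^2=2H/\rho$.
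\item \textbf{Step 3: Planning.} Transition estimates and pessimistic penalties are computed from the noisy counts. Backward induction, with interpolation between the basis points, then gives a greedy policy $\widetilde\pi$.\footnote{\citet{cong2026} give no formula for the penalty $\Gamma_h$. In DP-APVI, which they follow, it is a function of the noisy counts, and their privacy proof treats it as one.}
\end{itemize}

\subsection{Key Ingredients}\label{sec:ingredients}

The privacy proof needs only two features of this design. First, a trajectory contributes $1$ to at most one entry of each of the $2H$ tables. Second, the data enter only through the noisy counts, since the rewards and boundaries are public parameters of the problem. The performance proof needs only that $\widetilde\pi$ is a policy.

\section{Theoretical Analysis}\label{sec:theory}

We work under Assumption~1 of \citet{cong2026}, where the reward is written $\widetilde r_h$.

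\begin{assumption}\label{asp:lip}
There are constants $l_h$ such that $|r_h(b)-r_h(b')|\le l_h\bigl|\|b\|_2-\|b'\|_2\bigr|$ for all $h\in[H]$ and $b,b'\in[0,1]^k$. We set $L=\max_h l_h$ and $L_1=HL$.
\end{assumption}

\begin{theorem}[Privacy and Performance]\label{thm:main}
(1) \POOL{} is $\rho$-zCDP. (2) Under Assumption~\ref{asp:lip}, for every policy $\pi$ and every $h\in[H]$,
\begin{equation}\label{eq:main}
0\;\le\;v^\star-v^\pi\;\le\;L_1\sqrt{w+d}\;\le\;(1+\sqrt2)\,L_1\bigl|w+d-\|\blam_h\|_2\bigr| .
\end{equation}
In particular, the output of \POOL{} satisfies \eqref{eq:target} with probability one, for all $\alpha$, $\delta$, $\rho$, $M$ and $n$.
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~2 of \citet{cong2026}. It holds for every $h$, so it does not matter how the free index in \eqref{eq:target} is quantified.

\paragraph{Quality of the Bound.}
Since \eqref{eq:main} ignores the data, it is natural to ask whether a longer proof could give more. The next theorem determines the best worst-case gap of any learner. Its hard instances satisfy the one further assumption in the appendix of \citet{cong2026}, namely that $\mu$ \emph{covers} an optimal policy $\pi^\star$: the occupancy $d_h^\mu$ is positive wherever $d_h^{\pi^\star}$ is. In both of our lower bounds the learner sees uncensored trajectories and need not be private. They therefore apply to \POOL{} with any boundaries.

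\begin{theorem}[Exact Worst-Case Gap]\label{thm:minimax}
Fix $w,d\ge1$, $H\ge2$ and $L>0$, and let $G=(H-1)\min\{1,L\sqrt w\}$.
\begin{enumerate}
\item[(1)] Under Assumption~\ref{asp:lip}, a policy that maximizes the immediate reward has gap at most $G$.
\item[(2)] Let $K\ge2$ be an integer and $\varepsilon\in(0,1)$. For every $n$ and every learner, there are an MDP satisfying Assumption~\ref{asp:lip} and a behavior policy with $d_h^{\pi^\star}\le K d_h^\mu$ for all $h$, such that
\[
v^\star-v^{\widehat\pi}\ge(1-1/K-\varepsilon)\,G\qquad\text{with probability at least }1-\varepsilon .
\]
The rewards and the measures $d_h^\mu$ do not depend on $n$, $\varepsilon$ or the learner.
\end{enumerate}
\end{theorem}

Thus, in the worst case, no amount of data improves on a policy that uses none. If $w\ge d$ and $L\sqrt w\le1$, then $L_1\sqrt{w+d}\le2\sqrt2\,G$, so the middle bound in \eqref{eq:main} is optimal up to a constant.

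Theorem~\ref{thm:minimax} exploits the absence of any regularity assumption on the transitions. The first Lipschitz lemma of \citet{cong2026} uses such regularity in its inductive step, although it is not assumed. Adding it does not by itself restore the claimed rate.

\begin{theorem}[Lipschitz Transitions]\label{thm:smooth}
Let $w=d=L=1$ and $H=2$. Let $K\ge4$ be an integer and $n\le K^3/2$. For every learner there is an instance on which $v^\star-v^{\widehat\pi}\ge1/(8K)$ with probability at least $1/2$. In this instance Assumption~\ref{asp:lip} holds, $\mu$ covers an optimal policy, and every transition probability is a $1$-Lipschitz function of $\|b\|_2$.
\end{theorem}

For $\delta<1/2$, accuracy $\alpha$ therefore requires $\Omega(\alpha^{-3})$ trajectories. This exceeds $\tilde O((1+E_\rho)H^3\alpha^{-2})$ as $\alpha\to0$, because $E_\rho=O(\sqrt{\log(1/\alpha)})$ when the other parameters are fixed.

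\paragraph{Remark.}
\citet{cong2026} identify full feedback with $\|\blam_h\|_2=w+d$, but no point of the cube has this norm. There are two natural ways to make the censoring term vanish: allow $\blam_h$ to leave the cube, or replace $w+d$ by $\sqrt{w+d}$ and take $\blam_h=\mathbf 1$. Either change makes \eqref{eq:target} false for every algorithm. Indeed, apply Theorem~\ref{thm:minimax} with $w=d=L=1$, $H=K=2$ and $\varepsilon=1/4$. However large $n$ is, on some instance the gap is at least $1/4$ with probability at least $3/4$. Letting $n$ depend on the measures $d_h^\mu$ or on the coverage ratio $K$ does not help, as these are fixed. For a boundary outside the cube with $\|\blam_h\|_2\ne k$, the middle bound in \eqref{eq:main} still gives \eqref{eq:target}, with the factor $\sqrt k/|k-\|\blam_h\|_2|$ in place of $\tilde O$.

\section{Conclusion}

The main theorem on \POOL{} follows from one sensitivity computation and the diameter of the unit cube. Its performance bound is true as stated, but every policy satisfies it, and its assumptions allow no worst-case guarantee that tends to zero. This does not bear on how \POOL{} performs on particular inventory problems. Explaining that performance will require assumptions on the transitions and a quantitative form of coverage.

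\appendix

\section{Supporting Lemma for Differential Privacy}

\begin{lemma}[{\citealp[Lemmas~2.2 and~2.5]{bun2016}}]\label{lem:renyi}
Let $\gamma>1$. Applying the same randomized map to two distributions does not increase $R_\gamma$. Moreover, for $x,y\in\mathbb R^m$,
\[
R_\gamma\bigl(\mathcal N(x,\sigma^2I_m)\,\|\,\mathcal N(y,\sigma^2I_m)\bigr)=\frac{\gamma\|x-y\|_2^2}{2\sigma^2}.
\]
\end{lemma}

\section{Proof of Theoretical Results}

\subsection{Proof of the Privacy Guarantee}\label{app:privacy}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Fix two neighboring datasets. In each of the $2H$ tables their counts differ in at most two entries, each by $1$. All other noisy counts have the same law for both datasets and are independent of these at most $4H$ entries. Hence in both cases $\widetilde\pi$ is obtained from the noisy values of these entries by the same randomized map. By Lemma~\ref{lem:renyi}, the divergence of order $\gamma$ between the two outputs is at most $\gamma\cdot4H/(2\sigma^2)=\gamma\rho$. This holds for every choice of basis points. It therefore also holds when they are drawn independently of the data, since $e^{(\gamma-1)R_\gamma}$ for the pair (basis, output) is the average of its conditional values.
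\end{proof}

\subsection{Proof of the Sub-optimality Bound}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Every point of $[0,1]^k$ has norm in $[0,\sqrt k]$. By Assumption~\ref{asp:lip}, any two rewards at the same stage differ by at most $L\sqrt k$. So the returns of any two trajectories differ by at most $HL\sqrt k$, and taking expectations gives $0\le v^\star-v^\pi\le L_1\sqrt k$. Since $\|\blam_h\|_2\le\sqrt k$ and $k\ge2$,
\[
k-\|\blam_h\|_2\;\ge\;(\sqrt k-1)\sqrt k\;\ge\;(\sqrt2-1)\sqrt k\;=\;\frac{\sqrt k}{1+\sqrt2}.
\]
This proves \eqref{eq:main}. Taking $\pi=\widetilde\pi$ gives \eqref{eq:target}.
\end{proof}

\subsection{Proof of the Exact Worst-Case Gap}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $g=\min\{1,L\sqrt w\}$, so that $G=(H-1)g$.

(1) The rewards are continuous on a compact set, so a maximizing action can be chosen measurably. For all $s,s',a$ we have $|r_h(s,a)-r_h(s',a)|\le\min\{1,L\|s-s'\|_2\}\le g$. Hence $\max_a r_h(s,a)$ varies by at most $g$ over $s$. Compared with any other policy, the maximizing policy therefore loses at most $g$ at each stage. At stage $1$ it loses nothing, because both policies start from $d_1$.

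(2) \emph{The instances.} Fix an integer $N\ge\max\{2n/\varepsilon,\varepsilon^{-3}\}$. Partition $\mathcal S$ into slabs $S_1,\dots,S_N$ of equal volume, and $\mathcal A$ into slabs $A_1,\dots,A_K$ of equal volume. Let $d_1$ be uniform, $r_1=0$, and $r_h(b)=\max\{0,1-L\|b\|_2\}$ for $h\ge2$. Then Assumption~\ref{asp:lip} holds. Each $\theta\in[K]^N$ defines transitions as follows. From $s_1\in S_i$, an action in $A_{\theta_i}$ leads to the state $\mathbf 0$, and any other action leads to $\mathbf 1$. After that the state never changes.

Let $\mu$ draw its first action uniformly from $\mathcal A$, and let $\pi^\star$ draw it uniformly from $A_{\theta_i}$ when $s_1\in S_i$. Both play $\mathbf 0$ afterwards. Then $\pi^\star$ earns $H-1$ and is optimal. Whatever $N$ and $\theta$ are, $d_1^\mu$ is uniform, and for $h\ge2$ the measure $d_h^\mu$ has mass $1/K$ at $(\mathbf 0,\mathbf 0)$ and the rest at $(\mathbf 1,\mathbf 0)$. Thus $d_h^{\pi^\star}\le Kd_h^\mu$ for all $h$.

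\emph{The gap.} Let $p_i(j)$ be the average of $\widehat\pi_1(A_j\mid s)$ over $s\in S_i$, so that $\sum_jp_i(j)=1$. The policy $\widehat\pi$ moves to $\mathbf 0$ with probability $p=N^{-1}\sum_i p_i(\theta_i)$. In state $\mathbf 1$ we have $\|b\|_2\ge\sqrt w$, so each reward there is at most $1-g$. Hence $v^\star-v^{\widehat\pi}\ge(1-p)G$.

Now draw $\theta$ uniformly. The $n$ observed pairs $(s_1,a_1)$ are independent of $\theta$. Condition on these pairs, on the labels $\theta_i$ of the at most $n$ slabs they visit, and on the learner's internal randomness. This fixes the dataset and $\widehat\pi$, while the other labels remain independent and uniform. For the unvisited slabs, the terms $p_i(\theta_i)\in[0,1]$ are therefore independent with mean $1/K$. So $p$ has conditional mean at most $1/K+n/N\le1/K+\varepsilon/2$ and conditional variance at most $1/(4N)$. By Chebyshev's inequality,
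\[
\mathbb P\bigl(p>1/K+\varepsilon\bigr)\le\frac1{N\varepsilon^2}\le\varepsilon .
\]
This holds on average over $\theta$, and hence for some fixed $\theta$.
\end{proof}

\subsection{Proof of the Lower Bound for Lipschitz Transitions}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $s_1=0$, $r_1=0$ and $r_2(b)=\max\{0,1-\|b\|_2\}$. Let $\mu$ play a uniform action and then $0$. For $j\in[K]$ put
\[
J_j=\Bigl(\frac{j-1}K,\frac jK\Bigr),\qquad
\varphi_j(t)=\min\Bigl\{\frac1{4K},\ \operatorname{dist}(t,\mathbb R\setminus J_j)\Bigr\},
\]
and put $\varphi_0=0$. In instance $j\in\{0,\dots,K\}$, the first transition leads from $b$ to state $0$ with probability $1/2+\varphi_j(\|b\|_2)$, and otherwise to state $1$. The final transition always leads to $0$. These probabilities are $1$-Lipschitz in $\|b\|_2$.

For $j\ge1$ it is optimal to play uniformly on the middle half of $J_j$ and then play $0$. This policy is covered by $\mu$ and has value $1/2+1/(4K)$. Any policy $\pi$ has value at most $1/2+\pi_1(J_j\mid0)/(4K)$. So in instance $j$ the gap is at least $1/(8K)$ outside the event $F_j=\{\widehat\pi_1(J_j\mid0)>1/2\}$.

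Let $\mathbb P_j$ be the joint law of the data and the learner's randomness in instance $j$. The events $F_1,\dots,F_K$ are disjoint, so $\mathbb P_0(F_j)\le1/K\le1/4$ for some $j\ge1$. Since $\log(1+u)\le u$, the Kullback--Leibler divergence of $\mathrm{Bernoulli}(1/2+x)$ from $\mathrm{Bernoulli}(1/2)$ is at most $4x^2$. By the chain rule,
\[
\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0)\le n\int_0^1 4\varphi_j(a)^2\,da\le\frac n{4K^3}\le\frac18 .
\]
Pinsker's inequality states that $|\mathbb P(F)-\mathbb Q(F)|\le\sqrt{\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)/2}$ for every event $F$. It gives $\mathbb P_j(F_j)\le1/4+1/4=1/2$.
\end{proof}

\end{document}
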